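# Knapsack sets in almost every base between 1 and 2 need exponential extended formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $w_i=\lfloor\beta^{i-1}\rfloor$ for $i=1,\dots,n$, and let $\theta=\log_2\beta$. When $\beta=2$, the binary vectors whose weight lies in a given interval have a convex hull with $O(n)$ facets. We show that for almost every $\beta\in(1,2)$, all large $n$ and the worst interval, the smallest linear or semidefinite extended formulation of this hull has size $2^{\Theta(\theta(1-\theta)n)}$, with absolute constants in the exponent. The same holds with high probability for the interval $[0,b]$, where $b$ is the weight of a random binary vector. For such $b$ and a random base about $\varepsilon$ below 2, polynomial size is lost once $\varepsilon$ exceeds the order $(\log n)/n$.

## 1 Introduction

Let $B:=\{0,1\}^n$ and $K_w(a,b):=\{x\in B:\ a\le w\cdot x\le b\}$. Angulo, Ahmed and Dey [1] describe $conv(K_w(a,b))$ for superincreasing weights $w$. For $w_i=2^{i-1}$ their description has $O(n)$ inequalities, and this yields their formulation of the hypercube with forbidden points. How far can the base 2 be lowered before compact descriptions cease to exist, even with additional variables?

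We show that typically it can hardly be lowered at all. Put
$$w_i:=\lfloor\beta^{i-1}\rfloor,\qquad \theta:=\log_2\beta,\qquad \mu:=\theta(1-\theta)n .$$
There are absolute constants $c,C>0$ with the following property. For almost every $\beta\in(1,2)$, all large $n$, and all but an $n^{-2}$ fraction of the vectors $v\in B$, the smallest linear and semidefinite formulations of $conv(K_w(0,w\cdot v))$ both have size between
$$2^{c\mu}\qquad\text{and}\qquad n^C2^{\mu}.$$
For almost every base, no other interval needs more than $2^{(1+o(1))\mu}$ inequalities. The estimates are uniform enough to let a random base approach 2 as $n$ grows. For random $v$, the transition from polynomial to superpolynomial size then occurs at $2-\beta=\Theta((\log n)/n)$. Some bases must be excluded, since the golden ratio admits polynomial formulations, and our proof does not exhibit a particular hard base.

Superincreasing knapsacks are also treated in [8, 9, 10]. For specially constructed weights, lower bounds on knapsack formulations have progressed from $2^{\Omega(\sqrt n)}$ [14] (see also [3]), through $2^{\Omega(n/\log n)}$ [6, 14], to the bound $2^{\Omega(n)}$ of Pelleriti and Pokutta [11]. Those constructions write a hard combinatorial instance into the digits of the weights. Here a single parameter determines all the weights, and we argue differently. We show that the nearly tight solutions form a sparse set that looks uniform on every small set of suitably chosen coordinates, and then apply the rank bound of [11]. The uniformity comes from the transversality method for Bernoulli convolutions, due to Solomyak [16], Peres and Solomyak [13], and Peres and Schlag [12].

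## 2 Expansions in base $\beta$

Logarithms are to base 2, and $n$ exceeds a large absolute constant. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute unless a subscript says otherwise. We write $xc(P)$ for the least number of inequalities in a linear extended formulation of $P$, and $xc_{psd}(P)\le xc(P)$ for the least matrix order in a semidefinite one. Equations are not counted.

Our upper bounds use the standard decision diagram formulation; see [4]. Choose the entries of $x$ in the order $x_n,x_{n-1},\dots,x_1$. A *state* at depth $j$ is a value $s=\sum_{i>n-j}w_ix_i$. The remaining items weigh $R_j:=\sum_{i\le n-j}w_i\le n\beta^{n-j}$. Call $s$ *open* if $s<a\le s+R_j$ or $s\le b<s+R_j$, and let $D_j$ be the number of open states at depth $j$.

If a state is not open, then either all of its completions lie in $K_w(a,b)$ or none does. At each depth, merge the states of the first kind and delete those of the second. The points of $K_w(a,b)$ correspond to the source–sink paths of the resulting acyclic network, so its unit flow polytope projects onto their convex hull. Hence
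$$xc(conv(K_w(a,b)))\le 2\sum_{j=0}^{n-1}(D_j+1),\qquad D_j\le 2n\beta^{n-j}.\tag{1}$$
In particular, $D_j\le 2n2^\mu$ for $j\ge\theta n$.

We next select a subsequence of the items. Suppose $\theta\ge1/n$, and let $r$ be the least positive integer such that
$$\lambda:=\beta^{-r}\le0.71 .$$
Then $\lambda>1/2$, so $r<1/\theta\le n$. If $r\ge2$, then $\lambda>0.71^2$. We distinguish two types of bases.

- *Type 1:* $\lambda\le0.64$. Set $\Lambda:=\mathbb Z_{\ge0}$ and $\alpha:=1$.
- *Type 2:* $\lambda>0.64$. Set $\Lambda:=\{j\ge0:\ j\not\equiv2 \pmod 3\}$ and $\alpha:=2/3$.

Omitting every third index is a device from [13]. For both types, $\alpha j\le|\Lambda\cap[0,j)|\le\alpha j+1$ for all integers $j\ge0$.

**Definition 1.** *Partition the bases $\beta\in(1,2)$ with $\theta\ge1/n$ into $O(n^2)$ intervals, called cells, such that on each of them $r$ and the type are constant and $\lambda$ ranges over an interval $U$ of length at most $1/n$. For each cell, fix $\lambda_0\in U$ and set $\tau:=\log(1/\lambda_0)$ and $\gamma:=\alpha-\tau$.*

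We have $0.49<\tau<1$. Also $0<\gamma<0.36$ for type 1, and $0<\gamma<0.18$ for type 2. Moreover, $\gamma>0.01$ unless the cell has type 1 and $r=1$. Since $\tau<1$,
$$\lambda_0^{-(1+\gamma)}=2^{\tau+\tau\gamma}\le2^{\alpha}.\tag{2}$$
We will use without comment that $|d\beta/d\lambda|\le4$, and that $\lambda^j\asymp\lambda_0^j$ when $|\lambda-\lambda_0|\le2/n$ and $0\le j\le n+4$.

Given a cell and an integer $0\le L\le n/r$, let
$$J:=\Lambda\cap[0,L),\qquad h:=\lambda_0^L,\qquad Y(x):=\sum_{j\in J}x_{n-rj}\lambda^j .$$
We call the items $n-rj$, $j\in J$, *selected*. Rounding changes each weight by less than 1. Thus, if $x,v\in B$ agree on the unselected items, then
$$\bigl|w\cdot x-w\cdot v-\beta^{n-1}(Y(x)-Y(v))\bigr|\le n.\tag{3}$$

## 3 Distribution of subset sums

Fix a cell and $L$. Let $U^+$ be the $1/n$-neighborhood of $U$. It lies in $[0.49,0.642]$ for type 1 and in $[0.49,0.712]$ for type 2. The first lemma is a form of the transversality property of [13, 16].

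**Lemma 2.** *Let $G(\lambda)=\sum_{i\in J}g_i\lambda^i$ with $g_i\in\{0,\pm1\}$, and let $j$ be the least index with $g_j\neq0$. On $U^+$, the function $u(\lambda):=\lambda^{-j-4}G(\lambda)$ satisfies $|u'|\ge0.06$ and $|u''|,|u'''|\lesssim1$.*

*Proof.* The upper bounds follow by termwise differentiation. For the lower bound, let $A:=\{k\ge1:\ j+k\in\Lambda\}$. Then
$$\lambda^5|u'(\lambda)|\ge4-T(\lambda),\qquad T(\lambda):=\sum_{k\in A}|k-4|\lambda^k .$$
The function $T$ is increasing, and there are three possibilities for $A$.

Case 1: type 1. Then $T(\lambda)=3\lambda+2\lambda^2+\lambda^3+\dfrac{\lambda^5}{(1-\lambda)^2}$, and $T(0.642)<3.87$.

Case 2: type 2, $j\equiv0\pmod 3$. Then $T(\lambda)=3\lambda+\lambda^3+\dfrac{\lambda^6(2+3\lambda+\lambda^3)}{(1-\lambda^3)^2}$, and $T(0.712)<3.94$.

Case 3: type 2, $j\equiv1\pmod 3$. Then $T(\lambda)=2\lambda^2+\lambda^3+\dfrac{\lambda^5(1+2\lambda+2\lambda^3+\lambda^4)}{(1-\lambda^3)^2}$, and $T(0.712)<3$. $\square$

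For $S\subseteq J$, define
$$\mathcal E_L(\lambda,S):=\int_{\mathbb R}\frac{|\xi|^\gamma}{1+h^2\xi^2}\prod_{j\in J\setminus S}\cos^2(\pi\lambda^j\xi)\,d\xi .$$
This measures the smoothness, at scale $h$, of the distribution of $Y$ when the digits in $S$ are fixed. We bound it by the method of [12], keeping track of the dependence on $S$ and $n$.

**Lemma 3.** *For every $S\subseteq J$, we have $\int_U\mathcal E_L(\lambda,S)\,d\lambda\lesssim n^32^{|S|}$.*

*Proof.* Choose a smooth function $\rho$ with values in $[0,1]$, equal to 1 on $U$ and supported in $U^+$, such that $|\rho'|\lesssim n$ and $|\rho''|\lesssim n^2$. Let $G(\lambda):=\sum_{j\in J\setminus S}g_j\lambda^j$, where the $g_j$ are independent and each is the difference of two independent fair bits. The product of squared cosines equals $\mathbb E\,e^{2\pi i\xi G(\lambda)}$. So it suffices to bound $\mathbb E|\Phi(G)|$, where
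$$\Phi(G):=\iint\rho(\lambda)\frac{|\xi|^\gamma}{1+h^2\xi^2}\,e^{2\pi i\xi G(\lambda)}\,d\xi\,d\lambda .$$
This integral converges absolutely, since $\gamma<0.36$.

The polynomial $G$ is zero with probability at most $2^{|S|-\alpha L}$. By (2), $\Phi(0)\lesssim h^{-1-\gamma}\le2^{\alpha L}$. This event therefore contributes $O(2^{|S|})$.

The first nonzero coefficient of $G$ has index $j$ with probability at most $2^{|S|-\alpha j}$. In that case put $p:=j+4$, write $G=\lambda^pu$, and substitute $\xi=t\lambda^{-p}$. We obtain
$$\Phi(G)=\int_{\mathbb R}|t|^\gamma\int A_t(\lambda)e^{2\pi itu(\lambda)}\,d\lambda\,dt,\qquad A_t(\lambda):=\frac{\rho(\lambda)\,\lambda^{-(1+\gamma)p}}{1+h^2t^2\lambda^{-2p}} .$$
The factor $f(\lambda):=(1+h^2t^2\lambda^{-2p})^{-1}$ lies in $[0,1]$ and satisfies $f'=(2p/\lambda)f(1-f)$. Together with (2), this shows that $A_t$, $A_t'$ and $A_t''$ are $O(n^22^{\alpha j})$, uniformly in $t$.

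For $t\neq0$, two integrations by parts turn the inner integral into
$$\frac1{(2\pi it)^2}\int\Bigl(\frac1{u'}\Bigl(\frac{A_t}{u'}\Bigr)'\Bigr)'e^{2\pi itu}\,d\lambda .$$
By Lemma 2 and the trivial estimate, the inner integral is $O(n^22^{\alpha j}\min\{1,t^{-2}\})$. Hence $|\Phi(G)|\lesssim n^22^{\alpha j}$. Each of the at most $n$ values of $j$ thus contributes $O(n^22^{|S|})$. $\square$

Let $x$ be uniform in $B$. For $S\subseteq J$ and $y\in\mathbb R$, define
$$F_S(y):=\mathbb E\Bigl[\mathbf 1\{y\le Y(x)<y+h\}\prod_{j\in S}(-1)^{x_{n-rj}}\Bigr].$$

**Lemma 4.** *The following hold for every $\lambda\in U$.*

*(a) If $x,v$ are independent and uniform in $B$, then for all $y\in\mathbb R$ and $K\ge1$,*
$$\Pr\bigl[\,|Y(x)-Y(v)-y|\le Kh\,\bigr]\lesssim Kh\,(1+\mathcal E_L(\lambda,\emptyset)).$$

*(b) If $\emptyset\ne S\subseteq J\cap[L/4,L)$, then*
$$\frac1h\int|F_S(y)|\,dy\lesssim\bigl(2^{-\gamma L/9}\,\mathcal E_L(\lambda,S)\bigr)^{1/2}.$$
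*The same bound, with $S=\emptyset$ on the right, holds for $\frac1h\int|F_\emptyset(y+2h)-F_\emptyset(y)|\,dy$.*

*Proof.* By Plancherel's theorem,
$$\|F_S/h\|_2^2=\int\Bigl(\frac{\sin\pi h\xi}{\pi h\xi}\Bigr)^2\prod_{j\in S}\sin^2(\pi\lambda^j\xi)\prod_{j\in J\setminus S}\cos^2(\pi\lambda^j\xi)\,d\xi .\tag{4}$$
The first factor is at most $2/(1+h^2\xi^2)$.

For (a), partition $\mathbb R$ into consecutive intervals of length $h$, and let $p_k$ be the probability that $Y$ lies in the $k$th interval. The event in (a) allows at most $2K+3$ differences between the indices of the intervals containing $Y(x)$ and $Y(v)$. By Cauchy–Schwarz, its probability is at most $(2K+3)\sum_kp_k^2$. The average of $\sum_kp_k^2$ over all translates of the partition is $h\|F_\emptyset/h\|_2^2$. By (4), this is at most $2h(2+\mathcal E_L(\lambda,\emptyset))$.

For (b), pick $j\in S$. Since $j\ge L/4$ and $\tau/4>1/9$,
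$$\sin^2(\pi\lambda^j\xi)\le|\pi\lambda^j\xi|^\gamma\lesssim2^{-\gamma L/9}|\xi|^\gamma .$$
So (4) gives $\|F_S/h\|_2^2\lesssim2^{-\gamma L/9}\mathcal E_L(\lambda,S)$. For the difference $F_\emptyset(y+2h)-F_\emptyset(y)$, the integrand of (4) with $S=\emptyset$ acquires the factor $4\sin^2(2\pi h\xi)$, which is also $O(2^{-\gamma L/9}|\xi|^\gamma)$. All these functions vanish outside $[-3,4]$, so Cauchy–Schwarz gives the $L^1$ bounds. $\square$

## 4 Locally uniform sets

**Definition 5.** *A finite list of vectors in $\{0,1\}^\ell$, with repetitions allowed, is $k$-wise uniform if the restriction of a uniformly chosen member to any set of at most $k$ coordinates is uniformly distributed.*

Let $dist$ denote Hamming distance. We use the following result of Pelleriti and Pokutta [11, Main Theorem 1 and Example 1.2].

**Theorem 6.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $d\ge1$ and $0<\eta\le1$. Let $(z^s)$ and $(x^t)$ be $2d$-wise uniform lists in $\{0,1\}^\ell$ such that the matrix with entries $dist(z^s,x^t)/\ell-\eta$ is nonnegative. Then its positive semidefinite rank $R$ satisfies $c_2R^2\ge\eta\exp(c_1d\eta^{3/2})$.*

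We also use the factorization theorem [7]. If affine functions are nonnegative on a polytope $Q$, then any matrix of their values at points of $Q$ has positive semidefinite rank at most $xc_{psd}(Q)+1$.

Theorem 6 requires exact uniformity, whereas Lemma 4 gives only approximate uniformity. A separation argument of the kind used in [2] closes this gap. Write $\chi_S(z):=\prod_{i\in S}(-1)^{z_i}$.

**Lemma 7.** *Suppose that $\{1,\dots,\ell\}$ has at most $M$ subsets of size at most $k$. If a distribution on $\{0,1\}^\ell$ satisfies $|\mathbb E\chi_S|<1/(2M)$ whenever $1\le|S|\le2k$, then some list of vectors from its support is $k$-wise uniform.*

*Proof.* Consider the integer vectors $(\chi_S(z))_{1\le|S|\le k}$, with $z$ in the support. If the origin lies in their convex hull, then it is a rational convex combination of them, and clearing denominators gives the list.

Otherwise some $f=\sum_{1\le|S|\le k}f_S\chi_S$ with $\sum f_S^2=1$ is positive on the support. Since $\sum|f_S|\le\sqrt M$, we have $\mathbb Ef^2\le\sqrt M\,\mathbb Ef<1/2$. On the other hand,
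$$\mathbb Ef^2=1+\sum_{S\ne T}f_Sf_T\,\mathbb E\chi_{S\triangle T}>1/2,$$
a contradiction. $\square$

## 5 Extension complexity of $conv(K_w(a,b))$

**Theorem 8.** *There are absolute constants $c,C>0$ such that the following holds for all large $n$. Choose $\beta\in(1,2)$ and $v\in B$ independently and uniformly. Let $w_i=\lfloor\beta^{i-1}\rfloor$, $b=w\cdot v$, $\theta=\log\beta$ and $\mu=\theta(1-\theta)n$. With probability at least $1-n^{-4}$, both of the following statements are true.*

*(i) $xc(conv(K_w(0,b)))\le n^C2^\mu$.*

*(ii) If $\mu\ge C\log n$, then $xc_{psd}(conv(K_w(a,b)))\ge2^{c\mu}$ for $a=0$ and for every $a\le b-\beta^{2n/3}$.*

*Proof.* If $\theta<1/n$, then (1) gives (i), and (ii) is vacuous. So we may assume that $\beta$ lies in a cell.

**Upper bound.** Take $a=0$ and $j<\theta n$. Every completion of an open state at depth $j$ has weight within $n\beta^{n-j}$ of $b$. Hence, for a fixed base and an independent uniform $x\in B$,
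$$\mathbb E_vD_j\le2^j\Pr\bigl[\,|w\cdot x-w\cdot v|\le n\beta^{n-j}\,\bigr].$$
Let $L:=\lfloor j/r\rfloor$, so that $h\asymp\beta^{-j}$, and condition on the unselected entries of $x$ and $v$. The rounding errors total at most $n$, so the event above confines $Y(x)-Y(v)$ to an interval of length $O(nh)$. Lemma 4(a) gives
$$\mathbb E_vD_j\lesssim n2^{(1-\theta)j}(1+\mathcal E_L(\lambda,\emptyset))\le n2^\mu(1+\mathcal E_L(\lambda,\emptyset)).$$
For $j\ge\theta n$ we already have $D_j\le2n2^\mu$. Apply Lemma 3 and sum over $j$ and the cells. By (1), the expectation of $2^{-\mu}xc(conv(K_w(0,b)))$ is $O(n^7)$. By Markov's inequality, (i) fails with probability $O(n^{-5})$ if $C\ge12$.

**Lower bound.** Fix a cell that contains a base with $\mu\ge C\log n$. Set
$$L:=\lfloor n/(2r)\rfloor,\qquad q:=\gamma L .$$
If the cell has type 1 and $r=1$, then $\gamma\ge1-\theta-3/n$, so $q\ge\mu/2-3$. Otherwise $\gamma>0.01$ and $L\ge\theta n/2-1$, so $q\ge\mu/200-1$. Thus every base in the cell with $\mu\ge C\log n$ satisfies
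$$q\ge\mu/300.\tag{5}$$
In particular, $q$ and $L$ are large.

Since $2\gamma\le0.72\alpha$, we can choose $I\subseteq J\cap[L/4,L)$ of size $\ell:=\lceil2q\rceil$. Write $x_I:=(x_{n-rj})_{j\in I}$. Let $d:=\lfloor\kappa\ell\rfloor$, and let $M$ be the number of subsets of $I$ of size at most $4d$. We take the absolute constant $\kappa>0$ so small that $2^{4d}M\le2^{q/200}$.

By Lemma 3 and Markov's inequality, all $\lambda\in U$ outside a set of measure $O(n^32^{-q/200})$ satisfy
$$\sum_{S\subseteq I,\ |S|\le4d}\mathcal E_L(\lambda,S)\le2^{q/100}.\tag{6}$$
Fix a base that satisfies (6) and $\mu\ge C\log n$. Let $B_v$ be the set of $x\in B$ that agree with $v$ on the unselected items, and define
$$X_v:=\{x\in B_v:\ h\le Y(v)-Y(x)\le3h\},\qquad X_v^+:=\{x\in B_v:\ |Y(v)-Y(x)|\le9h\}.$$

*Claim 1: For all but an $O(2^{-q/25})$ fraction of the vectors $v$, there is a list $(x^t)$ in $X_v$ such that $(x^t_I)$ is $2d$-wise uniform.*

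Let
$$\Delta(y):=|F_\emptyset(y+2h)-F_\emptyset(y)|+\sum_{S\subseteq I,\ 1\le|S|\le4d}|F_S(y)| .$$
By Lemma 4(b) and (6), $\frac1h\int\Delta\lesssim M2^{-q/20}$.

Choose $\omega\in[0,1)$ uniformly and independently of $v$, and put $y:=Y(v)-(2+\omega)h$. This random variable has density $F_\emptyset(y+2h)/h$. Therefore
$$\Pr\Bigl[\Delta(y)\ge\frac{F_\emptyset(y+2h)}{4M}\Bigr]\le\frac{4M}h\int\Delta\lesssim M^22^{-q/20}\le2^{-q/25}.$$
So, outside the stated fraction of vectors $v$, some $\omega$ gives $\Delta(y)<F_\emptyset(y+2h)/(4M)$. For this $y$ we have $F_\emptyset(y)>\frac34F_\emptyset(y+2h)>0$, and hence
$$\frac{|F_S(y)|}{F_\emptyset(y)}<\frac1{3M}\qquad\text{for all }S\subseteq I\text{ with }1\le|S|\le4d .$$
The left side is $|\mathbb E\chi_S(x_I)|$ for $x$ uniform in $\{x\in B_v:\ y\le Y(x)<y+h\}$, which is a subset of $X_v$. Lemma 7 with $k=2d$ proves the claim. $\Diamond$

*Claim 2: For all but an $O(2^{-q/25})$ fraction of the vectors $v$, there is a $2d$-wise uniform list $(z^s)$ in $\{0,1\}^I$ such that $dist(z^s,x_I)\ge\ell/20$ for all $s$ and all $x\in X_v^+$.*

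We have $2^{|J|}h\le2^{q+1}$. Lemma 4(a) and (6) therefore give $\mathbb E_v|X_v^+|\lesssim2^{1.01q}$. So, outside the stated fraction, $|X_v^+|\le2^{1.1q}\le2^{0.55\ell}$.

A Hamming ball of radius $\ell/20$ has at most $2^{0.29\ell}$ points. Hence all but a $2^{-0.16\ell}$ fraction of the vectors $z\in\{0,1\}^I$ are at distance at least $\ell/20$ from every $x_I$ with $x\in X_v^+$. The uniform distribution on these $z$ satisfies $|\mathbb E\chi_S|\le2\cdot2^{-0.16\ell}<1/(2M)$ for all $S\ne\emptyset$. Lemma 7 proves the claim. $\Diamond$

Fix $v$ satisfying both claims, and let $H:=\beta^{n-1}h$. Since $\beta^r<2$, we have $H\asymp\beta^{n/2}$. Also $\beta^n\ge2^\mu\ge n^C$. Thus $n\le H$ and $4H\le\beta^{2n/3}$.

Let $P:=conv(K_w(a,b))$, with $a$ as in (ii), and let $P'$ be the face of $P$ on which the unselected entries equal those of $v$. For binary $z$, we regard $dist(z,x_I)$ as an affine function of $x$. For each $s$, the inequality
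$$\frac{dist(z^s,x_I)}{\ell}\ \ge\ \frac1{20}\Bigl(1-\frac{b-w\cdot x}{8H}\Bigr)\tag{7}$$
is valid for $P'$. To see this, take a vertex $x$ of $P'$. If $b-w\cdot x\ge8H$, the right side is nonpositive. Otherwise $x\in X_v^+$ by (3). The left side is then at least $1/20$ by Claim 2, while the right side is at most $1/20$.

Now let $Q:=P'\cap\{x:\ w\cdot x\ge b-4H\}$, so that $xc_{psd}(Q)\le xc_{psd}(P)+1$. By (3), every $x\in X_v$ satisfies $0\le b-w\cdot x\le4H$, so $X_v\subseteq Q$. By (7), the affine functions $dist(z^s,x_I)/\ell-1/40$ are nonnegative on $Q$. Evaluate them at the points $x^t$ of Claim 1. The factorization theorem and Theorem 6, with $\eta=1/40$, give
$$c_2\,(xc_{psd}(P)+2)^2\ge\eta\exp(c_1d\eta^{3/2}).$$
By (5), $d\ge\kappa q\ge\kappa\mu/300$. Hence $xc_{psd}(P)\ge2^{c\mu}$ for an absolute constant $c>0$.

In each cell, the pairs $(\beta,v)$ that we discarded have probability $O(n^32^{-q/200})$. There are $O(n^2)$ cells, and $q\ge(C/300)\log n$ by (5). For large $C$, the total probability is $O(n^{-5})$. $\square$

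For a fixed base, this also determines the worst case over all intervals.

**Corollary 9.** *For almost every $\beta\in(1,2)$ and all sufficiently large $n$, depending on $\beta$, the bounds in Theorem 8 hold for all but an $n^{-2}$ fraction of the vectors $v\in B$. Moreover,*
$$2^{c\mu}\le\max_{a,b}\,xc_{psd}(conv(K_w(a,b)))\le\max_{a,b}\,xc(conv(K_w(a,b)))\le2^{(1+o(1))\mu}.$$

*Proof.* By Markov's inequality, the bases for which more than an $n^{-2}$ fraction of the vectors $v$ fail have measure at most $n^{-2}$. The Borel–Cantelli lemma gives the first assertion, and with it the lower bound.

For the upper bound, let $\nu$ be the law of $\sum_{i\ge0}\zeta_i\beta^{-i}$, where the $\zeta_i$ are independent fair bits. Shmerkin [15, Theorem 1.5] proves the following for all $\beta\in(1,2)$ outside a set of Hausdorff dimension zero: for every $\delta>0$, each interval of length $t$ has $\nu$-measure $O_{\beta,\delta}(t^{1-\delta})$.

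Fix any $a,b$. If the digits $\zeta_0,\dots,\zeta_{j-1}$, read as $x_n,\dots,x_{n-j+1}$, lead to an open state, then the infinite sum is within $O_\beta(n\beta^{-j})$ of $a/\beta^{n-1}$ or $b/\beta^{n-1}$. Consequently $2^{-j}D_j=O_{\beta,\delta}(n\beta^{-(1-\delta)j})$. For $j<\theta n$ this gives $D_j=O_{\beta,\delta}(n2^{\mu+\delta n})$. Since $\delta$ is arbitrary, (1) finishes the proof. $\square$

Letting the base depend on $n$ answers the question of the introduction for random instances.

**Corollary 10.** *Let $1/n\le\varepsilon_n\le1/4$. Choose $\beta\in[2-2\varepsilon_n,\,2-\varepsilon_n]$ and $v\in B$ independently and uniformly, and let $P=conv(K_w(0,w\cdot v))$. If $\varepsilon_n=O((\log n)/n)$, then $xc(P)$ is polynomially bounded with probability tending to 1. If $\varepsilon_nn/\log n\to\infty$, then with probability tending to 1 we have $xc_{psd}(P)\ge2^{c\varepsilon_nn/4}$, which is superpolynomial.*

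*Proof.* On this range of bases, $\theta>1/2$ and $\varepsilon_n/2\le1-\theta\le2\varepsilon_n$. So $\varepsilon_nn/4\le\mu\le2\varepsilon_nn$. The range has length at least $1/n$, so conditioning on it raises the failure probability in Theorem 8 to at most $n^{-3}$. $\square$

Finally, "almost every" cannot be replaced by "every" in Corollary 9. Let $\beta$ be a Pisot number, such as the golden ratio. Garsia's separation lemma [5] says that the nonzero values at $\beta$ of polynomials with coefficients in $\{0,\pm1\}$ are bounded away from zero. Before rounding, the prefixes that are open at depth $j$ therefore have only $O_\beta(n)$ distinct weights. Each of these gives at most $n+1$ integer states. By (1), every $conv(K_w(a,b))$ in such a base has a formulation with $O_\beta(n^3)$ inequalities.
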